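# The Limits of Stochastic Stratified Gradient Methods: Optimal Convergence Rate and Its Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** SSAG (Stochastic Stratified Average Gradient) was proposed to obtain a linear convergence rate that depends on the number $C$ of classes instead of the data size $N$. At each step it picks a class and sees the gradient of one random member, without using the identity of that member. We determine, up to logarithmic factors, what any method can achieve with this information. Let the losses be $L$-smooth, let their average be $\mu$-strongly convex, and let $\kappa=L/\mu$. Then reducing the distance to the optimum by a small factor $\varepsilon$ takes
$$\tilde\Theta\Big(\frac{N^2}{C}+\Big(N+\min\Big\{\kappa^2,\ \frac{N^{3/2}\sqrt\kappa}{C^{3/4}}\Big\}\Big)\ln\frac1\varepsilon\Big)$$
gradients. The lower bound covers all randomized methods. Its main term holds even if the gradient variance at the optimum is zero. The upper bound is attained by a new algorithm, SSTG (Stochastic Stratified Tracked Gradient), which evaluates each drawn sample once.

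**Key words**: Stochastic Gradient Method, Stratified Sampling, Lower Bound, Convergence Rate, Strongly Convex

## 1 Introduction

Training a model on a large data set usually means minimizing an average of many losses. FGD (Full Gradient Descent) converges linearly on smooth strongly convex problems, but it reads all $N$ samples at every step. SGD (Stochastic Gradient Descent) reads one, and gradient variance makes its rate sublinear.

SAG [2] and SVRG [3] recover a linear rate by using the index of each sample. Chen, Chen, Chai, Bian and Li [1] proposed to use only its class. They state that their algorithm, SSAG, converges at the rate $(1-\frac{\mu}{8CL})^k$, even with batch size one. That statement is false (Section 3.1), but it raises a natural question: how much of the value of an index does a class label keep?

In this paper we answer the question for every number of classes. Our contributions are the following.

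- We prove a lower bound for all methods that sample by class. For bounded $C$ and $\kappa\ge N$, each digit of accuracy costs about $N^{3/2}\sqrt\kappa$ gradients, whereas $N^{3/4}\sqrt\kappa$ suffice with indices.
- We give an algorithm, SSTG, that matches the bound with one gradient per drawn sample.
- The optimal rate has three regimes. Class labels do not improve it until $C$ exceeds $N^2/\kappa^2$. After that, the cost per digit falls like $C^{-3/4}$.

Section 2 defines stratified methods and SSTG, and Section 3 reviews earlier work. Sections 4 and 5 state the two theorems. Section 6 discusses their scope and Section 7 concludes. Both proofs are in the Appendix.

## 2 Stratified methods and the SSTG algorithm

The objective is
$$J(W)=\frac1N\sum_{i=1}^N J_i(W),\qquad W\in\mathbb R^d,$$
with minimizer $W^*$. The samples form $C$ classes of size $m=N/C$. We write
$$M=N^2/C=Cm^2 .$$

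A *query* names a class and a point $W$. The answer is $\nabla J_i(W)$ for a fresh uniformly random $i$ in that class, and $i$ is not reported. A *stratified method* is any randomized algorithm that accesses the data only through queries. Its memory and computation are unrestricted.

SSAG is such a method when its batches have size one or are drawn with replacement. The case $C=1$ is the oracle of SGD, and $C=N$ gives full control of the index.

SSTG rounds each observed gradient $G$ of class $c$ to a nearby stored vector $\pi_c(G)$. It also maintains the exact sum
$$\Sigma_c=\sum_{i\in\text{class }c}\pi_c(\nabla J_i(W))$$
at the current point. For a uniformly random class $c$, the vector $G-\pi_c(G)+\frac1N\sum_{c'}\Sigma_{c'}$ is then an unbiased gradient estimate with small variance.

Lemma 4 maintains $\pi_c$ and $\Sigma_c$ along any short path. To keep the path short, SSTG queries at running averages, as in Cutkosky [15]. The parameter $\lambda$ below is used only for acceleration.

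**Algorithm 1.** SSTG for minimizing $U(W)=J(W)+\frac\lambda2\|W-Y\|^2$

1. Inputs: a point $W_1$ within distance $r_1$ of the minimizer, a number of legs $S$, and a number $T$ of steps per leg.
2. Set the step size $\eta=1/(56L\sqrt T\ln T)$.
3. For $k=1,\dots,S$:
   - Set $Z_1=W_k$ and $\delta_k=2Lr_k\ln T$.
   - For $t=1,\dots,T$:
     - Move to $X_t=(Z_1+\dots+Z_t)/t$, updating every $\pi_c,\Sigma_c$ by Lemma 4.
     - Draw a class $c$ uniformly, and query it at $X_t$ to get $G$.
     - Set $\hat G_t=G-\pi_c(G)+\frac1N\sum_{c'}\Sigma_{c'}+\lambda(X_t-Y)$.
     - Let $Z_{t+1}$ be the projection of $Z_t-\eta\hat G_t$ onto the ball of radius $r_k$ about $W_k$.
   - Set $W_{k+1}=X_T$ and $r_{k+1}=r_k/2$.
4. Output $W_{S+1}$.

## 3 Related Work

### 3.1 SSAG (Stochastic Stratified Average Gradient)

SSAG [1] combines stratified sampling [4] with the gradient table of SAG. It keeps the latest sampled gradient $\bar G_c$ of each class and iterates
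$$W^{k+1}=W^k-\frac hC\sum_c\bar G_c^k .$$

Let half of every class have loss $\frac12(W-1)^2$ and the other half $\frac12(W+1)^2$. With batch size one, each step adds an independent term $\pm h/C$. Hence $E|W^{k+1}-W^*|^2\ge h^2/C^2$ for all $k$, which contradicts [1, Theorem 2]. Our Theorem 1 shows that no other update rule can give the stated rate.

### 3.2 Variance reduction with indices

Suppose the losses are smooth and only their average is strongly convex. With indices, $\tilde O(N+\kappa^2)$ gradients per digit suffice, and acceleration gives $\tilde O(N+N^{3/4}\sqrt\kappa)$ [7, 8].

Hofmann et al. [5] share stored gradients among neighbouring samples and converge to a neighbourhood of the optimum. SILAGE [6] stores one vector per group, but it evaluates whole group gradients.

### 3.3 Q-SVRG (Quantized SVRG)

The closest work concerns $C=1$. Arjevani [9] used a slightly biased coin to show that $\Omega(N^2)$ queries are needed without indices.

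Arjevani, Daniely, Jegelka and Lin [10] recover an exact gradient from $\tilde O(N^2)$ queries by rounding empirical frequencies, an idea we reuse. Their accelerated Q-SVRG costs $\tilde O((N^2+N\sqrt\kappa)\ln\frac1\varepsilon)$. It requires every loss to be convex, and it evaluates each drawn sample at two points. The lower bound recorded there is $\tilde\Omega(N^2+\sqrt{N\kappa}\ln\frac1\varepsilon)$.

### 3.4 Lower bounds with indices

Woodworth and Srebro [11] proved the $\sqrt{N\kappa}$ bound for convex losses. Zhou and Gu [12] proved the $N^{3/4}\sqrt\kappa$ bound for linear-span methods under average smoothness.

Peng, Tang and Jia [13] treat randomized methods on nonconvex and Polyak–Łojasiewicz sums. They also obtain a bound of about $N$ per digit for a strongly convex average. Their weakly biased sign tables with exact sums, and their way of adding the costs of stages, also appear in our proof.

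Our starting function is a smoothed maximum with decreasing offsets, in the style of Nemirovski [14]. The new ingredient is a convex chain in which each link hides a short password.

## 4 General lower bound of stratified methods

We make the following assumptions, which describe the setting announced in [1, Section 2].

- **A1)** Every $\nabla J_i$ is $L$-Lipschitz.
- **A2)** The average $J$ is $\mu$-strongly convex.

A method is given $N,C,L,\mu$, a point $W^0$, and a bound $R\ge\|W^0-W^*\|$. Let $\mathcal T(\varepsilon)$ be the least query budget with which some stratified method outputs $\hat W$ satisfying $\|\hat W-W^*\|\le\varepsilon R$ with probability at least $2/3$, on every such problem in every dimension. Put
$$H=N+\min\{\kappa^2,\ M^{3/4}\sqrt\kappa\}.$$

**Theorem 1.** *There are absolute constants $c_0,N_0$ such that, for $N\ge N_0$, every $C$ dividing $N$, $\kappa\ge3$ and $\varepsilon\le(N\kappa)^{-c_0}$,*
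$$\mathcal T(\varepsilon)\ \ge\ \frac{M+H\ln(1/\varepsilon)}{\ln^{c_0}(N\kappa)} .$$
*This holds even if a query also returns $J_i(W)$. Moreover:*

1. *The terms $M$ and $N\ln\frac1\varepsilon$ are forced by one-dimensional problems with $\mu$-strongly convex losses.*
2. *For $\kappa\ge\sqrt N$, the remaining term is forced by problems in which all $J_i$ coincide near $W^*$.*

By item 2, zero variance at the optimum does not make a rate like $1-\frac1{8C\kappa}$ possible under A1 and A2.

The bound can be much larger than the cost of seeing all the gradients. Indeed, $\tilde O(N)$ queries reveal every gradient at a point, so an argument about their span cannot give more than $\tilde O(N\sqrt\kappa)$ per digit. Our instances hide the information in how often each gradient occurs.

## 5 Convergence and Complexity Analysis of SSTG

### 5.1 Convergence of SSTG

For $\kappa\le\sqrt M$ we run SSTG directly. For larger $\kappa$ we use it inside an accelerated proximal point iteration, as in Catalyst [16].

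**Theorem 2.** *Assume A1 and A2, and let $\varepsilon\le1/2$. The resulting stratified method outputs $\hat W$ with $\|\hat W-W^*\|\le\varepsilon R$ with probability at least $2/3$, using*
$$O\Big(\big(M+H\ln\tfrac1\varepsilon\big)\,\ln^5\big(3N\kappa\ln\tfrac1\varepsilon\big)\Big)$$
*queries.*

### 5.2 Complexity of stratified methods

**Corollary 1.** *In the range of Theorem 1, $\mathcal T(\varepsilon)=\tilde\Theta(M+H\ln\frac1\varepsilon)$, where $\tilde\Theta$ hides only powers of $\ln(N\kappa)$ and $\ln\ln\frac1\varepsilon$. The order of the cost per digit is as follows.*

| Range | Optimal with class labels | Achievable with indices [7, 8] |
|---|---|---|
| $\kappa\le\sqrt N$ | $N$ | $N$ |
| $\sqrt N\le\kappa\le N/\sqrt C$ | $\kappa^2$ | $N^{3/4}\sqrt\kappa$ |
| $\kappa\ge N/\sqrt C$ | $N^{3/2}C^{-3/4}\sqrt\kappa$ | $N^{3/4}\sqrt\kappa$ |

*Proof.* Combine the two theorems, and note that $\kappa^2\le M^{3/4}\sqrt\kappa$ exactly when $\kappa\le\sqrt M$. ∎

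## 6 Further Discussion

An ill-conditioned stratified problem behaves like an indexed problem with $N^2/C$ samples. Thus more classes help, whereas the rate stated in [1] is best with few classes. The middle regime does have a rate independent of $N$, but it comes with an initial cost of $N^2/C$.

The results have several limits.

- If every loss is also convex, both bounds apply for $\kappa\le\sqrt N$. We do not determine that complexity for larger $\kappa$.
- We assume equal class sizes and sampling with replacement.
- The main hard instance has dimension polynomial in $N$, $\kappa$ and $\ln\frac1\varepsilon$.
- SSTG stores $O(N)$ vectors and compares gradients exactly. Its role is to show that the lower bound is tight, and we report no experiments.

## 7 Conclusion

We have determined the optimal convergence rate of gradient methods that know the class of a sample but not its index. The lower bound comes from a convex chain of passwords encoded in sampling frequencies. The upper bound comes from tracking the exact sum of rounded gradients. They agree up to logarithmic factors for every number of classes.

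## Appendix

### A Proof of Theorem 1

#### A.1 Preliminary notations

Let $w=\lceil3\log_2N\rceil$, with $N$ large. We write $X\lesssim Y$ if $X\le w^{O(1)}Y$ with an absolute exponent. By rescaling, we may choose $\mu$ and $R$ freely. We take $W^0=0$.

A function is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz. All functions below have locally Lipschitz gradients, so it suffices to bound Hessians almost everywhere.

A function is *active* at a point if its value or gradient there is nonzero. A signed sum of $\beta$-smooth functions with disjoint active sets is $2\beta$-smooth, because at most two terms matter at any pair of points.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$.

For a finite nonempty family $\mathcal P$ of numbers, define the smoothed maximum
$$\operatorname{sm}(\mathcal P)=\max_{\alpha\in\text{simplex}}\Big(\sum_{p}\alpha_pp-\tfrac12\|\alpha\|^2\Big)=\min_t\Big(t+\tfrac12\sum_p(p-t)_+^2\Big).$$
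It is convex and $1$-smooth, and its gradient lies in the simplex. Its value lies in $[\max\mathcal P-\frac12,\max\mathcal P]$.

The optimal $t$ satisfies $\sum_p(p-t)_+=1$, so $t\ge p-1$ for each $p\in\mathcal P$. Replacing $t$ by $\max\{t,p'\}$ gives
$$0\le\operatorname{sm}(\mathcal P\cup\{p'\})-\operatorname{sm}(\mathcal P)\le(p'-p+1)_+\qquad(p\in\mathcal P).\tag{1}$$

#### A.2 Outline of the proof

We build a convex function of smoothness about $\ell$ that contains about $\sqrt\ell$ locks. They must be opened in order, and each has a $w$-bit password.

While a lock is closed, its password affects only the coefficients of some known functions, called features. Few features are active at any point. This lets us hide the coefficients in coins that take about $M'\le M$ queries to read.

Hiding multiplies the smoothness by about $\sqrt{M'}$, so we take $\ell\approx\kappa/\sqrt{M'}$. Opening all locks then costs about $M'^{3/4}\sqrt\kappa$ queries. Nested copies supply the factor $\ln\frac1\varepsilon$.

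#### A.3 Important lemmas

**The chain.** Let $V$ be the set of binary strings of length at most $w$. Write $\preceq$ for the prefix order and $v^-$ for the parent of $v\ne\emptyset$. Put $B=3w+10$ and $A=2B(w+1)$. Let $\ell\ge1$, $K=\lfloor\sqrt\ell\rfloor$, and let $D$ be a positive integer.

For $j\in[K]$, lock $j$ has an *address* $u_j\in[D]$ and a *password* $s_j\in\{0,1\}^w$. For $y\in\mathcal Y=(\mathbb R^V)^{K\times D}$, let $y_j\in\mathbb R^V$ be the block in position $(j,u_j)$. Define
$$\rho_j=\sqrt{1+\|y_j\|^2},\qquad p_{j,v}=(B-3|v|)\rho_j-Ay_{j,v}-jB,$$
$$\mathcal P_j=\{p_{i,v}:i\le j,\ v\preceq s_i\},\qquad F=\ell\operatorname{sm}(\mathcal P_K).$$
The function $F$ is convex.

We say that $y$ *opens* lock $j$ if $A|y_{j,s_j}|\ge\rho_j$. For given $y$ and $u_j$, this holds for at most $A^2$ passwords.

**The features.** For every $v\ne\emptyset$, whether or not it is a prefix of $s_j$, let
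$$\varphi_{j,v}=\operatorname{sm}(\mathcal P_{j-1}\cup\{p_{j,v'}:v'\preceq v\})-\operatorname{sm}(\mathcal P_{j-1}\cup\{p_{j,v'}:v'\preceq v^-\}).$$
By (1),
$$0\le\varphi_{j,v}\le\big(A|y_{j,v}|+A|y_{j,v^-}|-2\rho_j\big)_+ .\tag{2}$$
Put $e_{j,v}=(y_{j,v}^2+y_{j,v^-}^2)/\rho_j^2$. Then $\sum_ve_{j,v}\le3$, and $\varphi_{j,v}>0$ implies $e_{j,v}>A^{-2}$.

We separate simultaneously active strings by hashing. Choose a prime $q\in[18A^4w,36A^4w]$. For $t\in\mathbb F_q$ let
$$h_t(v)=t^{|v|}+\sum_{i=1}^{|v|}v_it^{i-1}.$$
Two distinct strings collide for at most $w$ values of $t$. Define
$$E_{j,t}=2A^4\sum_{v\ne v',\ h_t(v)=h_t(v')}e_{j,v}e_{j,v'},\qquad \omega_{j,t}=\frac{\chi(E_{j,t})}{\sum_{t'}\chi(E_{j,t'})},$$
where the first sum is over ordered pairs of nonempty strings. The average of $E_{j,t}$ over $t$ is at most $18A^4w/q\le1$. So the denominator is at least $1$.

Finally, set
$$d_j^2=y_{j,s_j}^2+\sum_{i>j}(\|y_i\|-1/A)_+^2,\qquad \gamma_j=\chi(A^2d_j^2/\rho_j^2).$$
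For $f=(t,v)$, define the *feature*
$$\psi_{j,f}=\ell\,\gamma_j\,\omega_{j,t}\,\varphi_{j,v},$$
and give it the *colour* $(t,h_t(v))$. There are $Q=q^2\lesssim1$ colours.

The set $\mathcal F(s)=\{(t,v):t\in\mathbb F_q,\ \emptyset\ne v\preceq s\}$ has at most $Q$ elements. Let
$$\Phi=F-\sum_j\sum_{f\in\mathcal F(s_j)}\psi_{j,f}.$$

**Lemma 1.** *There is a number $\Gamma$ with $2A\le\Gamma\lesssim\ell$, independent of $D$, the addresses and the passwords, such that the following hold.*

*(a) $F$ and every feature are $\Gamma$-smooth, $\Gamma$-Lipschitz, and at most $\Gamma$ in absolute value at $0$.*

*(b) At any point, at most one feature of each colour is active.*

*(c) Let $y^*$ minimize $\frac12\|y\|^2+F(y)$. Every point within $1/\Gamma$ of $y^*$ opens all locks, and no feature is active there.*

*(d) For each $j$ there are truncated functions $\bar\Phi,\bar\psi_{i,f}$, determined by $u_1,\dots,u_j$ and $s_1,\dots,s_{j-1}$, with $\bar\psi_{i,f}=0$ for $i>j$. They equal $\Phi,\psi_{i,f}$ on the open set where lock $j$ is not opened and $\|y_i\|<1/A$ for all $i>j$.*

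*Proof.* (a) Each $p_{j,v}$ is $2A$-Lipschitz and $B$-smooth. Each smoothed maximum above uses at most $w+1$ pieces from any block, and different blocks are orthogonal. It is therefore $2A$-Lipschitz and $(B+4A^2(w+1))$-smooth. Also $|F(0)|\le\ell/2$. This settles $F$.

The same bounds show that the first two derivatives of $\varphi_{j,v}$ are $\lesssim1$. By (2), $\varphi_{j,v}\lesssim\rho_j$. By the product rule, it remains to show that the $k$-th derivatives of $\omega_{j,t}$ and $\gamma_j$ are $\lesssim\rho_j^{-k}$ for $k=1,2$.

The function $E_{j,t}$ is a 4-linear form of norm at most $18A^4$, with all arguments equal to $y_j/\rho_j$. The $k$-th derivative of $y_j/\rho_j$ is $O(\rho_j^{-k})$. This gives the bound for $\omega_{j,t}$.

The function $d_j$ is the distance to a convex set, so $d_j^2$ is $2$-smooth with gradient norm $2d_j$. On the support of $\gamma_j$ we have $d_j\le2\rho_j/A$. This gives the bound for $\gamma_j$.

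(b) Features are nonnegative, so they are active only where they are positive. Suppose $\gamma_j>0$. Then $A|y_{j,s_j}|<2\rho_j$, and $A\|y_i\|<3\rho_j$ for $i>j$. Hence, for all $i>j$ and all $v$,
$$p_{i,v}\le2A\|y_i\|-jB<6\rho_j-jB<p_{j,s_j}-2 .$$
By (1),
$$\gamma_j>0\ \Longrightarrow\ F=\ell\operatorname{sm}(\mathcal P_j)\ \text{ and }\ \varphi_{i,v}=0\text{ for all }i>j\text{ and all }v.\tag{3}$$

So all active features belong to a single lock $j$. Two of them with the same colour would have the same $t$ and distinct colliding strings $v,v'$, with $e_{j,v},e_{j,v'}>A^{-2}$. Then $E_{j,t}>4$ and $\omega_{j,t}=0$, a contradiction.

(c) Let $a=\ell B/K\ge BK$. Take $y_{j,v}=a$ for all $j$ and $v\preceq s_j$, and set all other coordinates to zero. Since $B\sqrt{w+1}\le A/2$, every piece in $\mathcal P_K$ is at most $-Aa/2$ there. Also $\frac12\|y\|^2=\ell Aa/4$. Therefore
$$\operatorname{sm}(\mathcal P_K)(y^*)\le-Aa/4\le-KB-2 .$$
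Within distance $1/(2A)$ of $y^*$, every piece in $\mathcal P_K$ is thus below $-KB$. For the piece $p_{j,s_j}$ this implies $Ay_{j,s_j}>10\rho_j$. So lock $j$ is opened and $\gamma_j=0$.

(d) On the stated set, $\gamma_j=1$. Thus $\psi_{j,(t,v)}=\ell\omega_{j,t}\varphi_{j,v}$, which does not involve $s_j$. Later features vanish by (3). For $i<j$, the blocks after $j$ contribute nothing to $d_i$, so we omit them when defining $\bar\psi_{i,f}$.

Finally, (3), the identity $\sum_t\omega_{j,t}=1$ and telescoping give
$$F-\sum_{f\in\mathcal F(s_j)}\psi_{j,f}=\ell\operatorname{sm}(\mathcal P_{j-1}\cup\{p_{j,\emptyset}\}).$$
Subtracting $\sum_{i<j}\sum_{f\in\mathcal F(s_i)}\bar\psi_{i,f}$ from the right side defines $\bar\Phi$. ∎

**Lemma 2.** *Let $n$ be even, $g$ odd, and $b$ an integer with $1\le b\le n/4$. Draw $\xi\in\{\pm1\}^n$ uniformly, subject either to $\sum_a\xi_a=0$ or to $\sum_a\xi_a=2b$. A toss of coin $a$ returns a fresh sign with mean $\xi_a/g$. For any adaptive procedure that makes at most $ng^2/1500$ tosses, the two laws of its transcript have total variation distance at most $b/\sqrt n+36/n$.*

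*Proof.* For $g\ge3$, the KL divergence between signs with means $1/g$ and $-1/g$ is $\frac1g\ln\frac{g+1}{g-1}\le3/g^2$. Let $t_0=\lfloor g^2/150\rfloor$, which is $0$ for $g=1$. By Pinsker's inequality, the two laws of $t_0$ tosses of one coin are within distance $0.1$. So they share a mixture component of weight $0.9$.

We can therefore simulate the tosses as follows. Mark each coin independently with probability $0.1$. Draw the first $t_0$ tosses of an unmarked coin from the shared component. Read $\xi_a$ only if coin $a$ is marked or is tossed more than $t_0$ times.

At most $n/10$ coins are tossed more than $t_0$ times. By Chebyshev's inequality, at most $3n/20$ are marked, except with probability $36/n$. Given such marks, at most $n/4$ entries of $\xi$ are read.

By exchangeability, these readings are draws without replacement. When the sum is $0$, the next reading is $+1$ with probability in $[\frac13,\frac23]$. When the sum is $2b$, this probability is larger by at most $4b/(3n)$. Bounding KL by $\chi^2$ gives at most $8b^2/n^2$ per reading and $2b^2/n$ in total. Pinsker's inequality finishes the proof. ∎

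**Lemma 3.** *Let $n_0=(20Q)^2$ and $n_0\le M'\le M$. There are an even $n\ge n_0$ and an odd $g$, with $ng^2\le M'\lesssim ng^2$, for which a fraction $\nu\ge1/4$ of the samples can be given tags $(\theta,a,\tau)\in[Q]\times[n]\times[g]$ so that:*

- *all tags are used equally often;*
- *within each class, the number of samples tagged $(\theta,a,\tau)$ does not depend on $\tau$.*

*Proof.* If $C\ge Qn_0$, allow any even $n\in[n_0,C/Q]$ and any odd $g\le m$. Give each pair $(\theta,a)$ its own $\lfloor C/(Qn)\rfloor$ classes. In each of them, use every $\tau$ exactly $\lfloor m/g\rfloor$ times.

If $C<Qn_0$, then $m\ge Qn_0$ for large $N$. Take $n=n_0$ and allow any odd $g\le m/(Qn_0)$. Use every tag $\lfloor m/(Qng)\rfloor$ times in every class.

In both cases the allowed values of $ng^2$ start at $n_0$, have consecutive ratios at most $9$, and reach a value $\gtrsim M$. Take the largest one not exceeding $M'$. ∎

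For a sign vector $\xi$, put $\xi_a^\tau=(-1)^\tau$ for $\tau<g$, and $\xi_a^g=\xi_a$. Then $\sum_\tau\xi_a^\tau=\xi_a$, so a uniformly random $\tau$ produces a toss of coin $a$.

#### A.4 The main proof

We prove the three terms separately. Steps 1–3 treat the main term and assume $\kappa^2\ge N$. Otherwise that term is covered by Step 5.

**Step 1: Nesting $S$ chains.** Take $S$ chains $F_1,\dots,F_S$, and let $y_k^*$ be the points from Lemma 1(c). Since $y_k^*=-\nabla F_k(y_k^*)$, we have $\|y_k^*\|\le\Gamma$.

Let $r=c_1\Gamma$ for a large absolute constant $c_1$. Put $\zeta=1/(2r\Gamma)$ and $\sigma_k=\zeta^{k-1}$. In $\mathcal Y^S$ let
$$o_k=(\sigma_1y_1^*,\dots,\sigma_{k-1}y_{k-1}^*,0,\dots,0),$$
and let $\mathcal B_k$ be the closed ball of radius $2r\sigma_k$ about $o_k$. The ball $\mathcal B_{k+1}$ has radius $\sigma_k/\Gamma$. It lies in the open ball of radius $r\sigma_k$ about $o_k$.

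For a function $G$ of chain $k$ and a point $x=(x^1,\dots,x^S)$, define
$$G^{[k]}(x)=\chi\Big(\frac{\|x-o_k\|^2}{r^2\sigma_k^2}\Big)\,\sigma_k^2\,G(x^k/\sigma_k).$$
Suppose $G$ is $F_k$ or a feature. By Lemma 1(a), the Hessian of $G^{[k]}$ is $\chi\nabla^2G$ on the coordinates $x^k$, plus an error of norm $O(\Gamma/r)\le\frac12$. The error is supported on the shell $r\sigma_k\le\|x-o_k\|\le2r\sigma_k$, and these shells are disjoint. Hence
$$J(x)=\tfrac12\|x\|^2+\sum_kF_k^{[k]}(x)$$
is $\frac12$-strongly convex and $(\Gamma+2)$-smooth. All cutoffs equal $1$ near $o_{S+1}$, so $o_{S+1}$ is the minimizer. Its norm is at most $R=2\Gamma$.

Number all $SK$ locks in order. Say that $x$ opens a lock of chain $k$ if $x^k/\sigma_k$ does. From now on, $\psi_{j,f}$ denotes the feature after applying $[k]$, and
$$\Phi=J-\sum_j\sum_{f\in\mathcal F(s_j)}\psi_{j,f}.$$

By Lemma 1(c), every point of $\mathcal B_{k+1}$ opens all locks of chain $k$, and the features of chain $k$ are active only in $\mathcal B_k\setminus\mathcal B_{k+1}$. Thus Lemma 1(b) holds for all $SK$ locks together.

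Take $S=\lfloor\ln(1/\varepsilon)/\ln(1/\zeta)\rfloor$. Then a successful output lies in $\mathcal B_{S+1}$, so it opens every lock.

**Step 2: The losses.** Apply Lemma 3, identifying $[Q]$ with the colours. Set
$$b=\lfloor\sqrt n/(10Q)\rfloor,\qquad \Xi=\frac{Qng}{2b\nu}\lesssim\sqrt{M'} .$$

Draw all addresses and passwords independently and uniformly. Then, independently for each $(j,f)$, draw a uniform vector $\xi_{j,f}\in\{\pm1\}^n$ with sum $2b$ if $f\in\mathcal F(s_j)$ and sum $0$ otherwise.

An untagged sample has loss $\Phi$. A sample tagged $(\theta,a,\tau)$ has loss
$$J_i=\Phi+\Xi\sum_{(j,f)\text{ of colour }\theta}(\xi_{j,f})_a^\tau\,\psi_{j,f}.$$
The average of the losses is exactly $J$, and every loss equals $J$ on $\mathcal B_{S+1}$.

By Lemma 1(b), every loss is $P\ell\sqrt{M'}$-smooth for some $P\lesssim1$ that depends only on $w$. Choose
$$M'=\min\{M,(\kappa/2P)^2\},\qquad \ell=\frac{\kappa}{2P\sqrt{M'}}\ge1 .$$
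Since $M\ge N$ and $\kappa^2\ge N$, we have $M'\ge n_0$ for large $N$. Assumptions A1 and A2 now hold with $L=\kappa/2$ and $\mu=1/2$. Also $1/\zeta\le(N\kappa)^{O(1)}$, so $S=\Omega(\ln\frac1\varepsilon/\ln(N\kappa))$ when $c_0$ is large.

**Step 3: Opening the locks.** Consider a method with budget $T$. Treat its output as query $T+1$, and let it repeat that query forever. Put $T_0=\lfloor ng^2/1500\rfloor$.

We run the method in a game with one phase per lock. Phase $j$ ends when the pending query opens lock $j$, or when $T_0$ queries have been answered in this phase. An unanswered query passes to the next phase.

Suppose lock $j$ belongs to chain $k$. In phase $j$ the game uses the true functions for earlier chains and zero for later chains. For chain $k$ it uses the truncations of Lemma 1(d), with the same cutoff. Call the resulting functions $\bar\Phi$ and $\bar\psi_{i,f}$.

To answer a query, the game draws a sample of the requested class. If the sample has a tag $(\theta,a,\cdot)$, the game takes the first active truncated feature $\bar\psi$ of colour $\theta$ and tosses coin $a$ of that feature. It returns the value and gradient of $\bar\Phi\pm\Xi\bar\psi$, with the sign given by the toss. If there is no tag or no such feature, it uses $\bar\Phi$.

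*The game almost always agrees with the real oracle.* A query answered in phase $j$ does not open lock $j$. It therefore lies outside $\mathcal B_{k+1}$, where later chains vanish. By Lemmas 1(b), 1(d) and 3, its answer has the true law unless
$$x\in\mathcal B_k\quad\text{and}\quad\|(x^k/\sigma_k)_i\|\ge1/A\ \text{ for a later lock }i\text{ of chain }k .$$
For $x\in\mathcal B_k$, at most $(2rA)^2$ blocks of $x^k/\sigma_k$ are that large. The address $u_i$ is independent of the game up to the end of phase $j$. So the exception ever occurs with probability at most $SK^2T_0(2rA)^2/D$. We choose $D$ to make this at most $0.1$.

*Each phase is likely to be long.* Call a phase long if it answers $T_0$ queries. Condition on $u_j$, on all data of earlier locks, and on the history before phase $j$. The password $s_j$ is still uniform.

Consider the next $T_0$ queries, answered by the rule of phase $j$ without stopping. They depend on $s_j$ only through coin tosses. If every $\xi_{j,f}$ had sum $0$, they would be independent of $s_j$. One of them would then open the lock with probability at most
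$$T_0A^22^{-w}\le A^2/N\le0.05 .$$

For fixed $s_j$, change the at most $Q$ vectors with $f\in\mathcal F(s_j)$ to sum $2b$, one at a time. By Lemma 2, the probability changes in total by at most $Q(b/\sqrt n+36/n)\le0.2$. Hence phase $j$ is long with probability at least $3/4$.

*Counting.* By Markov's inequality, with probability at least $1/2$ more than half of the $SK$ phases are long. If $T\le SKT_0/2$, the output is then answered in some phase, so it fails to open that phase's lock. The real method thus succeeds with probability at most $0.6$. Consequently
$$\mathcal T(\varepsilon)>SKT_0/2\gtrsim S\sqrt\ell\,M'\gtrsim S\min\{\kappa^2,M^{3/4}\sqrt\kappa\}.$$

**Step 4: The term $M$.** Apply Lemma 3 with $M'=M$, and define $b$ as in Step 2. Draw one vector $\xi$ as in Lemma 2, choosing each of the two sums with probability $1/2$.

On $\mathbb R$, give a sample tagged $(\theta,a,\tau)$ the loss $\frac12x^2-\xi_a^\tau x$. Give the other samples the loss $\frac12x^2$. The minimizer is $0$ in one case and lies in $[1/N,1]$ in the other.

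With $R=1$ and $\varepsilon<1/(2N)$, a successful output identifies the case. By Lemma 2, a method with at most $ng^2/1500$ queries does so with probability at most $0.6$. Hence $\mathcal T(\varepsilon)\gtrsim M$.

**Step 5: The term $N\ln\frac1\varepsilon$.** Let $\beta(y)=y\chi(y^2)$. Fix $a\in(0,\frac12]$ with $a\sup|\beta''|\le\frac12$. Redefine $\zeta=a/(5N^2)$, and define $\sigma_k$ and $S$ from $\zeta$ as before.

Draw $i_1,\dots,i_S$ independently and uniformly from $[N]$. Put $o_1=0$, $o_{k+1}=o_k+5i_k\sigma_{k+1}$, and
$$J_i(x)=\tfrac12x^2-\frac{ai}N\sum_{k:\,i_k=i}\sigma_k^2\,\beta\Big(\frac{x-o_k}{\sigma_k}\Big).$$

Let $\mathcal B_k=[o_k-2\sigma_k,o_k+2\sigma_k]$. Then $\mathcal B_{k+1}\subset(o_k-\sigma_k,o_k+\sigma_k)$, where the $k$-th term is linear. So the second derivatives of the terms have disjoint supports, and $\frac12\le J_i''\le\frac32$. The minimizer of $J$ is $o_{S+1}\in[0,1]$. With $R=1$, a successful output lies in $\mathcal B_{S+1}$.

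Let phase $k$ end when the pending query draws index $i_k$ or lies in $\mathcal B_{k+1}$, or after $\lfloor N/8\rfloor$ answers. An unanswered query passes to the next phase together with its drawn index.

The answers in phase $k$ can be computed without $i_k,\dots,i_S$. The $N$ possible intervals $\mathcal B_{k+1}$ are disjoint, so each query ends the phase for at most two values of $i_k$. Each phase is therefore long with probability at least $3/4$. Counting as in Step 3 gives $\mathcal T(\varepsilon)>S\lfloor N/8\rfloor/2$.

The largest of the three bounds is at least a third of their sum. This proves Theorem 1. ∎

### B Proof of Theorem 2

#### B.1 Preliminary notations

Let $\Lambda=\lceil c_2\ln(3N\kappa\ln\frac1\varepsilon)\rceil$ for a large absolute constant $c_2$. Fix a class and a point. An *atom* is a distinct value of $\nabla J_i$ there, and its *multiplicity* is the number of indices with that value.

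For $1\le p\le m$, a *census of order $p$* makes $\lceil12mp\Lambda\rceil$ queries at the point. By Chernoff bounds, the following hold except with probability $O(me^{-\Lambda})$.

- Every index is drawn.
- For each atom of multiplicity at most $p$, rounding $m$ times its frequency gives its multiplicity. This is the estimator of [10], restricted to atoms of small multiplicity.
- If a set of atoms fixed beforehand has total multiplicity $p'$, then $m$ times its frequency lies in $[p'/2,3p'/2]$.

We analyse an *ideal run*, in which each census continues until all indices are drawn and wrong estimates are replaced by correct ones. The real run agrees with it unless a census fails. Query counts below refer to the prescribed census sizes.

#### B.2 Important lemmas

**Lemma 4.** *Fix a class. Suppose a polygonal path is chosen adaptively and is divided into legs $k=1,\dots,S$. Leg $k$ starts at $W_k$ and has length at most $\delta_k/L$, where $\delta_1$ is known and $\delta_{k+1}=\delta_k/2$. In the ideal run one can supply, at each vertex $W$ of leg $k$, a map $\pi$ and a vector $\Sigma$ with*
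$$\|\nabla J_i(W)-\pi(\nabla J_i(W))\|\le13\delta_k\ \text{ for all }i,\qquad \Sigma=\sum_i\pi(\nabla J_i(W)),$$
*where $i$ ranges over the class. This takes $O(Sm\Lambda)$ censuses and, in expectation, $O(\Lambda^5m^2+\Lambda^3mS)$ queries.*

*Proof.* **Step 1: Groups.** Let $\mathcal G_0$ be the partition of the class into a single group. For $k\ge1$, join two indices if their gradients at $W_k$ are within $8\delta_k$, and let $\mathcal G_k$ consist of the connected components. Since $8\delta_k+2\delta_{k-1}\le8\delta_{k-1}$, the partition $\mathcal G_k$ refines $\mathcal G_{k-1}$.

On leg $k\ge2$, each gradient is within $\frac32\delta_{k-1}$ of its value at $W_{k-1}$. So the nearest atom stored at $W_{k-1}$ identifies its group in $\mathcal G_{k-1}$. By induction we know the sizes of these groups.

At $W_k$, take a census of order $1$. Call the first gradient drawn from each group of $\mathcal G_{k-1}$ its *centre*. It comes from a uniformly random member of that group. An index is *central* if its gradient is within $8\delta_k$ of its group's centre. Let $p_k$ be the number of noncentral indices in the class.

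A second census of order $1$ gives a number $\hat p$ with
$$\max\{1,p_k\}\le\hat p\le\min\{m,3p_k+1\}.$$
A census of order $\hat p$ then gives the multiplicities of all noncentral atoms. The number of central indices in each group follows by subtraction. These central indices lie in a single group of $\mathcal G_k$, so we now know all group sizes in $\mathcal G_k$.

**Step 2: Rounding along leg $k$.** Write $\delta=\delta_k$. In each group of $\mathcal G_{k-1}$, list the following *anchors* $b$, each with an interval $I_{b,0}$:

- first the centre, with $I_{b,0}=(12\delta,13\delta)$;
- then every atom at $W_k$ farther than $11\delta$ from the centre, with $I_{b,0}=(\delta,2\delta)$.

We maintain a radius $\rho_b\in I_{b,0}$ for each anchor. As in ball-carving partitions [18], let $\pi(G)$ be the first anchor $b$ in the group of $G$ with $\|G-b\|<\rho_b$. Gradients move by at most $\delta$ on the leg, so such an anchor exists. It is within $13\delta$ of $G$.

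It remains to choose radii that no gradient crosses. Measure time by $L$ times arc length, so that time is at most $\delta$ and gradients have speed at most $1$. Say that an index *occupies* an interval of anchor $b$ if it belongs to $b$'s group and the distance from its gradient to $b$ lies in that interval.

Central indices stay within $9\delta$ of their centre, so they never occupy any $I_{b,0}$. Thus at most $\hat p$ indices occupy $I_{b,0}$ at any time.

Let $h=\lfloor\log_2\hat p\rfloor+1$. For $l=1,\dots,h$, divide time into windows of length $\tau_l=\delta2^{-l}/(4h)$. For each window of level $l$, we choose an open interval $I_{b,l}\subset I_{b,l-1}$ of length $\delta2^{-l}(1-\frac l{2h})$ such that
$$\text{at most }\hat p\,2^{-l}\text{ indices occupy }I_{b,l}\text{ at any time in the closed window.}\tag{4}$$

To do so, take the less occupied open half of $I_{b,l-1}$ at the start of the window, and trim $\tau_l$ from each end. The length is as stated. An index that enters the trimmed half during the window must have occupied the untrimmed half at the start. So (4) follows by induction on $l$.

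Since $\hat p2^{-h}<1$, the interval $I_{b,h}$ stays unoccupied. Let $\rho_b$ be its midpoint. By continuity, no index changes its anchor within a window of level $h$. So $\Sigma$ is constant there.

At time $0$, Step 1 provides all the counts needed for the intervals and for $\Sigma$, because central indices are rounded to their centre.

At a later multiple of $\tau_h$, let $l\ge1$ be the smallest level at which a new window starts. Take a census of order $\hat p2^{1-l}\ge1$ at that point of the path. By the bound at level $l-1$, it gives the multiplicity of every atom that occupies some $I_{b,l-1}$. This suffices to choose the new intervals of levels $l,\dots,h$.

The old and new values of $\rho_b$ both lie in $I_{b,l-1}$. Hence every atom whose anchor changes has a known multiplicity, and $\Sigma$ can be updated exactly.

Level $l$ causes at most $4h2^l$ censuses, each with $O(m\hat p2^{-l}\Lambda)$ queries. So leg $k$ uses $O(m\Lambda)$ censuses and $O(\Lambda^3m(1+p_k))$ queries.

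**Step 3: Summing over the legs.** Let $a_k(i)$ be the size of the group of $i$ in $\mathcal G_k$, with $a_k(i)=1$ for $k>S$. Put $h_0=\lceil\log_2m\rceil+1$.

Two indices in one group of $\mathcal G_{k+h_0}$ have gradients within $8m\delta_{k+h_0}\le4\delta_k$ at $W_{k+h_0}$. Each gradient has moved by at most $2\delta_k$ since $W_k$. So they were within $8\delta_k$ at $W_k$.

Thus, on every run, at least $a_{k+h_0}(i)$ of the $a_{k-1}(i)$ possible choices of centre would make $i$ central on leg $k$. The set of such choices is determined before the centre is drawn, and the centre is uniform. Therefore
$$Ep_k\le E\sum_i\Big(1-\frac{a_{k+h_0}(i)}{a_{k-1}(i)}\Big)\le E\sum_i\ln\frac{a_{k-1}(i)}{a_{k+h_0}(i)} .$$
Summing over $k$ and telescoping gives $E\sum_kp_k\le m(h_0+1)\ln m=O(m\Lambda^2)$. ∎

**Lemma 5.** *Let $0\le\lambda\le L$ and $\bar\kappa=L/(\mu+\lambda)$. Let $T\ge3$ be the least integer with $\sqrt T\ge1700\bar\kappa\sqrt\Lambda\ln T$. In the ideal run, except with probability $Se^{-\Lambda}$, Algorithm 1 ends within $2^{-S}r_1$ of the minimizer $W_U$ of $U$. Its expected number of queries is*
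$$O\big(\Lambda^5M+\Lambda^3(N+\bar\kappa^2)S\big).$$

*Proof.* Since $\|X_t-X_{t-1}\|\le2r_k/t$, leg $k$ has length at most $2r_k\ln T=\delta_k/L$. So Lemma 4 applies to each of the $C$ classes. Together with $T=O(\Lambda^3\bar\kappa^2)$, this gives the query count.

Suppose $\|W_k-W_U\|\le r_k$. The estimate $\hat G_t$ is conditionally unbiased, and
$$\|\hat G_t-\nabla U(X_t)\|\le26\delta_k,\qquad \|\nabla U(X_t)\|\le4Lr_k\le2\delta_k .$$

Put $X_0=X_1$. Convexity and the identity $Z_t=tX_t-(t-1)X_{t-1}$ give
$$tU(X_t)-(t-1)U(X_{t-1})-U(W_U)\le\langle\nabla U(X_t),Z_t-W_U\rangle .\tag{5}$$

The projected gradient inequality, with $\eta=r_k/(28\delta_k\sqrt T)$, gives
$$\sum_t\langle\hat G_t,Z_t-W_U\rangle\le\frac{r_k^2}{2\eta}+\frac{\eta T}2(28\delta_k)^2=28\delta_kr_k\sqrt T .$$
By Azuma's inequality, except with probability $e^{-\Lambda}$,
$$\sum_t\langle\nabla U(X_t)-\hat G_t,Z_t-W_U\rangle\le52\delta_kr_k\sqrt{2T\Lambda}.$$

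Summing (5) now yields
$$U(X_T)-U(W_U)\le\frac{204Lr_k^2\sqrt\Lambda\ln T}{\sqrt T}\le\frac{(\mu+\lambda)r_k^2}8 .$$
Strong convexity gives $\|W_{k+1}-W_U\|\le r_k/2$. Induction on $k$ finishes the proof. ∎

#### B.3 The main proof

**Step 1: The case $\kappa\le\sqrt M$.** Apply Lemma 5 with $\lambda=0$, $W_1=W^0$, $r_1=R$ and $S=\lceil\log_2\frac1\varepsilon\rceil$. The expected cost is
$$O\big(\Lambda^5M+\Lambda^3(N+\kappa^2)\ln\tfrac1\varepsilon\big).$$

**Step 2: The case $\kappa>\sqrt M$.** Set $\lambda=L/\sqrt M>\mu$. The Moreau envelope
$$J_\lambda(Y)=\min_W\Big(J(W)+\frac\lambda2\|W-Y\|^2\Big)$$
is $\lambda$-smooth and $\frac\mu2$-strongly convex, with minimizer $W^*$. The inner minimum is attained at $\operatorname{prox}(Y)=Y-\nabla J_\lambda(Y)/\lambda$. In particular, $\|Y-\operatorname{prox}(Y)\|\le\|Y-W^*\|$.

We use the following special case of [17, Proposition 2]. Let $y_0=x_0$ and, for $t\ge1$, let
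$$\|x_t-\operatorname{prox}(y_{t-1})\|\le\epsilon_t,\qquad y_t=x_t+\tfrac{t-1}{t+2}(x_t-x_{t-1}).$$
Then
$$J_\lambda(x_t)-J_\lambda(W^*)\le\frac{2\lambda}{(t+1)^2}\Big(\|x_0-W^*\|+2\sum_{s\le t}s\epsilon_s\Big)^2 .$$

Take $x_0=W^0$, $k_0=\lceil12\sqrt{\lambda/\mu}\,\rceil$ and $\epsilon_t=R/(k_0(k_0+1))$. For $t\le k_0$, strong convexity gives
$$\|x_t-W^*\|\le\frac{k_0R}{2(t+1)} .$$
Hence $\|x_{k_0}-W^*\|\le R/2$, and $\|y_t-W^*\|\le2k_0R$ throughout.

By induction, each $x_t$ can therefore be computed by Lemma 5 with $Y=W_1=y_{t-1}$, $r_1=2k_0R$ and $S=O(\ln k_0)=O(\Lambda)$. Since $\bar\kappa^2\le M$ and $N\le M$, each call costs $O(\Lambda^5M)$ queries in expectation.

Run this scheme $\lceil\log_2\frac1\varepsilon\rceil$ times, restarting from the last point and halving $R$ each time. As $k_0=O(\sqrt\kappa\,M^{-1/4})$, the expected cost is
$$O\big(\Lambda^5M^{3/4}\sqrt\kappa\ln\tfrac1\varepsilon\big).$$

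**Step 3: Failure probability.** In both cases the number of legs and censuses is at most $(N\kappa\Lambda\ln\frac1\varepsilon)^{O(1)}$. For large $c_2$, the probability that any of them fails is at most $0.1$.

Stop the method if it exceeds ten times the bound on its expected cost, or if a step is undefined. In the ideal run every step is defined, and by Markov's inequality the budget is exceeded with probability at most $0.1$. So the method succeeds within the stated budget with probability at least $0.8$. ∎

## References

[1] A. Chen, B. Chen, X. Chai, R. Bian, H. Li, A novel stochastic stratified average gradient method: convergence rate and its complexity, arXiv:1710.07783 (2017).

[2] N. Le Roux, M. Schmidt, F. Bach, A stochastic gradient method with an exponential convergence rate for finite training sets, in: NIPS, 2012.

[3] R. Johnson, T. Zhang, Accelerating stochastic gradient descent using predictive variance reduction, in: NIPS, 2013.

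[4] P. Zhao, T. Zhang, Accelerating minibatch stochastic gradient descent using stratified sampling, arXiv:1405.3080 (2014).

[5] T. Hofmann, A. Lucchi, S. Lacoste-Julien, B. McWilliams, Variance reduced stochastic gradient descent with neighbors, in: NIPS, 2015.

[6] I. Sokolov, L. Condat, P. Richtárik, SILAGE: memory-efficient, full-gradient-free nonconvex optimization for nested finite sums, arXiv:2606.15832 (2026).

[7] S. Shalev-Shwartz, SDCA without duality, regularization, and individual convexity, in: ICML, 2016.

[8] Z. Allen-Zhu, Katyusha X: practical momentum method for stochastic sum-of-nonconvex optimization, in: ICML, 2018.

[9] Y. Arjevani, Limitations on variance-reduction and acceleration schemes for finite sum optimization, arXiv:1706.01686 (2017).

[10] Y. Arjevani, A. Daniely, S. Jegelka, H. Lin, On the complexity of minimizing convex finite sums without using the indices of the individual functions, arXiv:2002.03273 (2020).

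[11] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, in: NIPS, 2016.

[12] D. Zhou, Q. Gu, Lower bounds for smooth nonconvex finite-sum optimization, in: ICML, 2019.

[13] Y. Peng, Z. Tang, W. Jia, Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness, arXiv:2609.00045 (2026).

[14] C. Guzmán, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, Journal of Complexity 31 (2015) 1–14.

[15] A. Cutkosky, Anytime online-to-batch, optimism and acceleration, in: ICML, 2019.

[16] H. Lin, J. Mairal, Z. Harchaoui, A universal catalyst for first-order optimization, in: NIPS, 2015.

[17] M. Schmidt, N. Le Roux, F. Bach, Convergence rates of inexact proximal-gradient methods for convex optimization, arXiv:1109.2415 (2011).

[18] G. Calinescu, H. Karloff, Y. Rabani, Approximation algorithms for the 0-extension problem, in: SODA, 2001.
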